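# One Order for All Balanced Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data is often dispatched to $k$ machines by sorting it once, for instance along a space-filling curve, and cutting the list into $k$ equal blocks. We ask how well the best order of a point set can solve balanced $k$-center, $k$-median, and $k$-means clustering for many values of $k$ at once. When each $k\le K$ is compared with its own optimum, the best possible ratio is $\Theta(\sqrt K)$ for $k$-center and $\Theta(K)$ for $k$-median. These losses are caused by divisibility. Averaging the optimum over the range from $k$ to $2k$ removes that effect and separates the objectives. For $k$-median, every point set then has one order with constant ratio for all $k$. For $k$-center and $k$-means, the best ratio is $\Theta(\sqrt R)$ when $k$ varies by a factor $R$. The upper bounds hold in every dimension and in every finite metric space, and the lower bounds are Euclidean.

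## 1 Introduction

Balanced clustering asks for clusters that are compact and have controlled sizes. Ding [6] gave fast algorithms for its $k$-center, $k$-median, and $k$-means versions in high dimension, motivated by sending similar data to the same machine while keeping the loads even. Each run of those algorithms serves one value of $k$.

The number of machines may change, or may be unknown when the data is stored. It would be convenient to store the points in a single order such that, for every $k$, the $k$ consecutive equal blocks form a good clustering. On a line, the sorted order does this. For uniform data in a cube of fixed dimension, the Hilbert curve does it up to a constant factor. We determine what is possible for arbitrary data.

Throughout, $X$ is $\mathbb R^d$ or a finite metric space, and $|x-y|$ denotes distance. The input $P$ consists of $n$ points of $X$, each of mass $1/n$. Points may coincide, but we assume that not all of them do.

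**Definition 1.** Fix $p\in[1,\infty]$. A *balanced $k$-clustering* divides the mass of $P$ into $k$ clusters of mass $1/k$ and gives each a center in $X$. Its cost is the $L^p$ norm of the distance to the assigned center. The minimum cost is $\mathrm{opt}_k$. Following [6], we call the cases $p=\infty,1,2$ $k$-BCenter, $k$-BMedian, and $k$-BMeans.

**Remark 1.** If $k\mid n$, flow integrality shows that splitting points gives no advantage, so this is the setting of [6] with $L=U=n/k$. Otherwise, a split solution can be rounded to sizes $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$ without increasing its cost.

**Definition 2.** A *layout* is a step function $\phi:[0,1)\to P$ that spends time $1/n$ at each point. It is an *order* if each point occupies one interval. Its *blocks* for $k$ are the intervals $[(i-1)/k,i/k)$. We write $\mathrm{cost}_k(\phi)$ for the cost of the resulting clustering with the best centers.

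The sequence $\mathrm{opt}_k$ is not monotone. If $P$ consists of $k$ equal piles, then $\mathrm{opt}_k=0<\mathrm{opt}_{k+1}$. We therefore consider two benchmarks.

**Definition 3.** The *pointwise ratio* of $\phi$ up to $K$ is the least $\alpha$ such that $\mathrm{cost}_k(\phi)\le\alpha\,\mathrm{opt}_k$ for all $k\le K$ dividing $n$. Let
$$\overline{\mathrm{opt}}_k=\Big(\frac1{k+1}\sum_{j=k}^{2k}\mathrm{opt}_j^p\Big)^{1/p},$$
read as a maximum when $p=\infty$. The *averaged ratio* on a window $[k_{\min},k_{\max}]\subseteq[1,n]$ is the least $\alpha$ such that $\mathrm{cost}_k(\phi)\le\alpha\,\overline{\mathrm{opt}}_k$ for all $k$ in the window. We put $R=k_{\max}/k_{\min}$.

If adding clusters never increases the optimum by more than a constant factor, an averaged guarantee is an ordinary approximation guarantee.

### 1.1 Related Work and Our Main Results

For a single $k$, metric $k$-BCenter has a polynomial-time $6$-approximation [7]. For constant $k$ it has a nearly linear-time $4$-approximation [6] and a polynomial-time $2$-approximation [10]. Constant-factor algorithms for the other two objectives, again for constant $k$, appear in [6]. The irregular dependence of the optimum on $k$ also arises in Boedihardjo's work on uniform quantizers [2].

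Without size constraints, hierarchical clusterings achieve constant ratios for all $k$ simultaneously [4, 14]. Their leaf orders make the clusters consecutive but do not control their sizes. Linear embeddings are used for balanced graph partitioning in practice [1], and He and Owen [12] analyze equal blocks of the Hilbert curve on the cube. Universal traveling salesman tours are orders that are short on every subset. They lose $O(\log n)$ in the plane [13] and $O(\log^2n)$ in general metrics [11], where $\Omega(\log n)$ is necessary [9].

The closest earlier result is the theorem of Goel and Post [8] that one tree approximates all single-sink concave routing costs. We use it for $k$-BMedian. We know of no earlier study of the ratios in Definition 3.

**Our main results.** The table gives the worst-case ratio of the best order. The $k$-BMeans entries refer to the usual sum of squared distances, so they are the squares of the ratios in Definition 3.

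| | Pointwise ratio | Averaged ratio |
|---|---|---|
| $k$-BCenter | $\Theta(\sqrt K)$ | $\Theta(\sqrt R)$ |
| $k$-BMedian | $\Theta(K)$ | $\Theta(1)$ |
| $k$-BMeans | $\Omega(K)$ and $O(K^2)$ | $\Theta(\sqrt R)$ |

More generally, for each fixed $p$ the worst averaged ratio over inputs and windows of a given $R$ is $\Theta(R^{(p-1)/(2p)})$. Thus $p=1$ is the only exponent for which one order serves all scales. We do not close the gap for the pointwise ratio of $k$-BMeans.

The main step is to show that $\overline{\mathrm{opt}}_k$ is, up to constants, the smallest $L^p$ modulus of continuity at scale $1/k$ of any order. We then combine orders for different scales by folding blocks into closed loops, which can be rearranged using short jumps.

Section 2 proves this characterization, and Section 3 constructs the orders. The lower bounds are in the Appendix. All hidden constants depend only on $p$.

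## 2 Computing a Good Order for One Scale

### 2.1 Block Costs and the Modulus of Continuity

For step functions $\phi,\psi:[0,1)\to X$, let $\|\phi-\psi\|$ be the $L^p$ norm of $|\phi(t)-\psi(t)|$. Define
$$\omega_\phi(h)=\sup_{0\le u\le h}\big\|\,|\phi(t)-\phi(t+u)|\,\big\|_{L^p[0,1-u)}.$$
This function is nondecreasing, and the triangle inequality gives
$$\omega_\phi(h+h')\le\omega_\phi(h)+\omega_\phi(h'),\qquad \omega_\phi(h)\le\omega_\psi(h)+2\|\phi-\psi\|.\tag{1}$$

For $p<\infty$, let $J_\phi(h)=\iint_{|s-t|\le h}|\phi(s)-\phi(t)|^p\,ds\,dt$. As for real functions [5],
$$2^{-p}h\,\omega_\phi(h)^p\le J_\phi(h)\le 2h\,\omega_\phi(h)^p,\tag{2}$$
where the left inequality requires $h\le1$. The right inequality is immediate. For the left one, pass from $\phi(t)$ to $\phi(t+u)$ through $\phi(s)$. Average $s$ over a subinterval of $[0,1]$ of length $h$ containing $t$ and $t+u$, and integrate over $t$.

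Write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer.

**Lemma 1.** If $\langle\theta\rangle\ge1/(4k)$, then the average of $\langle j\theta\rangle$ over $j=k,\dots,2k$ is at least $1/32$.

*Proof.* The integer $u=\lceil1/(8\langle\theta\rangle)\rceil$ satisfies $u\le\lceil k/2\rceil$ and $\langle u\theta\rangle\ge1/8$. Hence $\langle j\theta\rangle+\langle(j+u)\theta\rangle\ge1/8$. Sum this over $j=k,\dots,2k-u$. There are at least $(k+1)/2$ inequalities, and each term occurs at most twice. ∎

**Lemma 2.** Every step function $\phi$ satisfies
$$\mathrm{cost}_k(\phi)\le2\,\omega_\phi(1/k)\qquad\text{and}\qquad\omega_\phi(1/k)=O\Big(\max_{k\le j\le2k}\mathrm{cost}_j(\phi)\Big).$$

*Proof.* As the center of each block, take the value of $\phi$ at a uniformly random time in that block. For $p<\infty$, the expected $p$-th power of the cost is at most $kJ_\phi(1/k)\le2\omega_\phi(1/k)^p$. For $p=\infty$, every block has diameter at most $\omega_\phi(1/k)$.

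For the second bound, let $D$ be the maximum and put $h=1/(128k)$. We claim that any $s,t$ with $|s-t|\le h$ share a block for at least a $1/32$ fraction of the values $j\in[k,2k]$. If $\langle s\rangle<1/(4k)$, they share the first or the last block for every $j$. Otherwise, Lemma 1 shows that at least a $1/32$ fraction of the values satisfy $\langle js\rangle>1/64\ge j|s-t|$. This proves the claim.

For $p=\infty$ it follows that $\omega_\phi(h)\le2D$. For $p<\infty$ and a given $j$, the pairs sharing a block contribute at most $(2D)^p/j$ to $J_\phi(h)$. So $J_\phi(h)\le32(2D)^p/k$, and (2) gives $\omega_\phi(h)=O(D)$. Finally, $\omega_\phi(1/k)\le128\,\omega_\phi(h)$. ∎

### 2.2 An Order Matching the Averaged Optimum

We first bound the cost of separated groups whose masses do not fit the cluster size.

**Lemma 3.** Suppose the input is divided into parts of masses $\theta_1,\dots,\theta_c$ at pairwise distances greater than $t$. In every balanced $j$-clustering, the mass farther than $t/2$ from its center is at least $\frac1{2j}\sum_i\langle j\theta_i\rangle$.

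*Proof.* Let $n_i$ centers lie within $t/2$ of part $i$. No center is counted twice, so $\sum_i n_i\le j$. The mass served within distance $t/2$ is at most
$$\sum_i\min(\theta_i,n_i/j)\le1-\tfrac12\sum_i|\theta_i-n_i/j|.\qquad∎$$

We also use Sekanina's traversal [15]. *The vertices of a tree can be listed so that the tree paths between consecutive vertices have at most three edges each, and together use every edge at most twice.* To obtain it, run a depth-first search, listing vertices of even depth on entry and vertices of odd depth on exit.

**Lemma 4.** For each $k\le n$, we can compute in polynomial time a set $S\subseteq P$, a spanning tree $T$ of $S$ with edge lengths $\ell_e$, and an order $\psi$, such that
$$\|\mathrm{dist}(\cdot,S)\|_p,\qquad\Big(\frac1k\sum_{e\in T}\ell_e^p\Big)^{1/p},\qquad\omega_\psi(1/k)$$
are all $O(\overline{\mathrm{opt}}_k)$. For $p=\infty$, the middle quantity means $\max_e\ell_e$.

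*Proof.* We choose $S$ by filtering, as in [3]. Let $r(x)$ be the least radius of a closed ball about $x$ with mass at least $1/(4k)$. Scan $P$ by increasing $r(x)$, and add $x$ to $S$ unless a selected point lies within $2r(x)$ of it. Then $\mathrm{dist}(x,S)\le2r(x)$. Distinct $s,s'\in S$ are more than $2\max(r(s),r(s'))$ apart. So the Voronoi cell of $s$ contains its ball of radius $r(s)$, and has mass at least $1/(4k)$.

Take an optimal $j$-clustering with $j\le2k$. Let cluster $i$ have center $c_i$ and $L^p$-average radius $a_i$. At least half of its mass lies within $2a_i$ of $c_i$, so $r(x)\le|x-c_i|+2a_i$. Taking norms gives $\|r\|_p\le3\,\mathrm{opt}_j$, which proves the first bound.

Now move every Voronoi cell to its point of $S$. For each $j\in[k,2k]$, the new instance has a balanced $j$-clustering of cost at most $7\,\mathrm{opt}_j$. Let $\mu_j(t)$ be the mass farther than $t/2$ from its center in that clustering.

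Let $T$ be a minimum spanning tree of $S$, and let $N(t)$ count its edges longer than $t$. If $N(t)\ge1$, deleting these edges leaves $N(t)+1$ parts at pairwise distances greater than $t$. Each has mass between $1/(4k)$ and $1-1/(4k)$. Lemmas 1 and 3 give
$$\frac1{k+1}\sum_{j=k}^{2k}\mu_j(t)\ge\frac{N(t)}{128k}.$$
Integrating against $pt^{p-1}dt$ yields $\sum_e\ell_e^p\le128k\,(14\,\overline{\mathrm{opt}}_k)^p$. For $p=\infty$, the same inequality yields $\max_e\ell_e\le14\,\overline{\mathrm{opt}}_k$.

Finally, let $s_1,s_2,\dots$ be Sekanina's listing of $T$, and let $\psi$ list the Voronoi cells in this order. Let $z(t)\in S$ represent the cell of $\psi(t)$. A shift by at most $1/(4k)$ crosses at most one cell boundary, so
$$\omega_z(1/(4k))^p\le\frac1{4k}\sum_i|s_i-s_{i+1}|^p\le\frac{2\cdot3^{p-1}}{4k}\sum_e\ell_e^p.$$
For $p=\infty$ we have $\omega_z(1/(4k))\le3\max_e\ell_e$ instead. Since $\|\psi-z\|=\|\mathrm{dist}(\cdot,S)\|_p$, the third bound follows from (1). ∎

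Conversely, Lemma 2 gives $\mathrm{opt}_j\le2\omega_\phi(1/k)$ for every order $\phi$ and every $j\ge k$. The two directions together characterize the averaged optimum.

**Theorem 1.** For every $k\le n$, we have $\overline{\mathrm{opt}}_k=\Theta\big(\min_\phi\omega_\phi(1/k)\big)$, where $\phi$ ranges over the orders of $P$.

## 3 Ordering Algorithms

We treat the averaged ratio first and the pointwise ratio last.

### 3.1 Constant Averaged Ratio for $k$-BMedian

For $p=1$, Lemma 4 connects balanced clustering to network design. Suppose every point sends its mass along a path to a root $o$, and an edge of length $\ell$ carrying total mass $\theta$ costs $\ell f(\theta)$.

**Lemma 5 (Goel and Post [8]).** One can compute in polynomial time a single tree whose routing cost is within an absolute constant of the optimum for every concave nondecreasing $f$ with $f(0)=0$.

Choose $o\in P$ to minimize the average distance to $P$. Apply Lemma 5 to the complete graph on $P$, and let $\phi$ be a depth-first preorder of the resulting tree $T^*$.

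The subtree below an edge $e$ occupies an interval of $\phi$, of length $\theta_e$ say. The times $t$ at which $e$ separates $\phi(t)$ from $\phi(t+u)$ have measure at most $2\min(u,\theta_e)$. Therefore
$$\omega_\phi(1/k)\le2\sum_{e\in T^*}\ell_e f_k(\theta_e),\qquad\text{where } f_k(\theta)=\min(\theta,1/k).\tag{3}$$

It remains to exhibit a cheap routing for $f_k$. Take $S$ and $T$ from Lemma 4. Let $\delta=\|\mathrm{dist}(\cdot,S)\|_1$, and let $\ell(T)$ be the length of $T$. Send each point to its nearest point of $S$, then along $T$ to the point of $S$ nearest to $o$, and then to $o$. Since $f_k$ is subadditive, this costs at most
$$\delta+\big(\ell(T)+\mathrm{dist}(o,S)\big)/k.$$
Every point of $S$ has average distance at most $\delta+\ell(T)$ to $P$. The same then holds for $o$, so $\mathrm{dist}(o,S)\le2\delta+\ell(T)$. By Lemma 4, the routing costs $O(\overline{\mathrm{opt}}_k)$. Lemma 5, inequality (3), and Lemma 2 now give the result.

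**Theorem 2.** For $k$-BMedian, one can compute in polynomial time an order $\phi$ with $\mathrm{cost}_k(\phi)=O(\overline{\mathrm{opt}}_k)$ for all $k\le n$.

**Remark 2.** For $j\in[k,2k]$ we have $\mathrm{opt}_j\le\mathrm{cost}_j(\phi)\le2\omega_\phi(1/k)=O(\overline{\mathrm{opt}}_k)$, and these optima have mean $\overline{\mathrm{opt}}_k$. So on every input, $\phi$ is an ordinary $O(1)$-approximation for a constant fraction of the values in every range $[k,2k]$.

### 3.2 Averaged Ratio for $k$-BCenter and $k$-BMeans

For $p>1$, the jumps created by rearranging blocks can be expensive at fine scales. The next lemma rearranges the blocks of $\phi$ to follow $\psi$. The lengths of its jumps are controlled by $\psi$ alone, even when the blocks of $\phi$ have much larger diameters.

**Lemma 6.** Let $p<\infty$. For any layouts $\phi,\psi$ and any integer $m\ge1$, there is a layout $\phi'$ such that
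$$\|\phi'-\psi\|=O\big(\omega_\phi(1/m)+\omega_\psi(1/m)\big),\tag{4}$$
and, for every $h\in H=\{1/m,\,1/(2m),\,1/(4m),\dots\}$,
$$\omega_{\phi'}(h)=O\big(\omega_\phi(h)+(mh)^{1/p}\,\omega_\psi(1/m)\big).\tag{5}$$

*Proof.* Let $I_1,\dots,I_m$ be the blocks for $m$. Draw $x\in P$ uniformly, and then draw $s\in\phi^{-1}(x)$ and $t\in\psi^{-1}(x)$ uniformly and independently. The matrix $B_{ij}=m\Pr[s\in I_i,\,t\in I_j]$ is doubly stochastic. By the Birkhoff–von Neumann theorem, there is a random perfect matching that contains $(i,j)$ with probability $B_{ij}$.

For each matched pair, draw $(s_i,t_j)$ from the law of $(s,t)$ conditioned on $I_i\times I_j$. Unconditionally, $s_i$ is uniform in $I_i$ and $t_j$ is uniform in $I_j$. Put $z_j=\psi(t_j)=\phi(s_i)$, and let $z$ be the step function equal to $z_j$ on $I_j$.

We now fold block $i$ into a loop and put it in position $j$. During $I_j$, let $\tau$ move at speed $2$ from $s_i$ to the right end of $I_i$, then to its left end, and back to $s_i$. The map $\tau$ preserves Lebesgue measure, so $\phi'=\phi\circ\tau$ is a layout.

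Define
$$Y_h=\sum_i\int_{s\in I_i,\ |s-s_i|\le2h}|\phi(s)-\phi(s_i)|^p\,ds.$$
By (2), we have $\mathbb E\,Y_h\le mJ_\phi(2h)\le4mh\,\omega_\phi(2h)^p$ and $\mathbb E\|\psi-z\|^p\le2\,\omega_\psi(1/m)^p$. Since $\sum_{h\in H}mh=2$,
$$\mathbb E\Big[\frac{\|\psi-z\|^p}{\omega_\psi(1/m)^p}+\sum_{h\in H}\frac{Y_h}{\omega_\phi(2h)^p}\Big]\le10.$$
With probability at least $1/2$, the expression in brackets is at most $20$. Fix such an outcome. Then (4) follows from $\|\phi'-z\|^p=Y_{1/m}$. Moreover, by (1),
$$\frac1m\sum_j|z_j-z_{j+1}|^p\le\omega_z(1/m)^p=O\big(\omega_\psi(1/m)^p\big).$$

To prove (5), consider the pairs of times $u,v$ with $|u-v|\le h$. Those in a common block contribute at most $J_\phi(2h)$ to $J_{\phi'}(h)$, because $\tau$ preserves measure and is $2$-Lipschitz on each block.

Every other pair straddles the common endpoint of two blocks $I_j,I_{j+1}$. Then $\tau(u)$ and $\tau(v)$ lie within $2h$ of the starting points of their loops. Applying the triangle inequality through $z_j$ and $z_{j+1}$, these pairs contribute at most
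$$3^{p-1}\Big(4hY_h+h^2\sum_j|z_j-z_{j+1}|^p\Big).$$
Hence $J_{\phi'}(h)/h=O\big(\omega_\phi(2h)^p+mh\,\omega_\psi(1/m)^p\big)$. Now (5) follows from (1) and (2). ∎

We next choose the scales at which to apply Lemma 6. Let $a$ be the largest power of two not exceeding $k_{\min}$. Let $b=4^ia$, where $i\ge1$ is the least integer giving $b\ge k_{\max}$. Then $b/a\le8R$. Put
$$c=\sqrt{ab},\qquad q=1-1/p,\qquad\rho=(b/a)^{q/2}.$$
A *scale* is a power of two in $[a,b]$.

Apply Lemma 4 to every $k$ in the window. For each scale $m$, let $\psi_m$ be the resulting order with the smallest modulus at $1/m$, and let $e_m$ be that modulus. By (1), $e_{2m}\le e_m\le2e_{2m}$. Thus $e_m$ is nonincreasing and $\Lambda_m=me_m$ is nondecreasing.

It suffices to find an order with
$$\omega_\phi(1/m)=O(\rho e_m)\tag{6}$$
at every scale. Indeed, for $k$ in the window and the scale $m\in[k,2k)$, we have $\omega_\phi(1/k)\le2\omega_\phi(1/m)$ and $e_m=O(\overline{\mathrm{opt}}_k)$.

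For $p=\infty$, take $\phi=\psi_c$. If $m\ge c$, then $\omega_\phi(1/m)\le e_c\le(m/c)e_m$. If $m\le c$, then $\omega_\phi(1/m)\le(c/m)e_c\le(c/m)e_m$. Both factors are at most $\rho$. For $1<p<\infty$ we use Algorithm 1.

> **Algorithm 1.**
> 1. Set $m=b$ and $\phi=\psi_b$.
> 2. Find the largest scale $m'<m$ such that $m'=c$ or $\Lambda_{m'}<\Lambda_m/\rho$. If there is none, return $\phi$.
> 3. Replace $\phi$ by the layout that Lemma 6 gives for $(\phi,\psi_{m'},m')$. Set $m=m'$ and go to Step 2.

**Lemma 7.** The layout returned by Algorithm 1 satisfies (6) at every scale.

*Proof.* Every round except possibly one divides $\Lambda_m$ by more than $\rho$, and $\Lambda_b/\Lambda_a\le b/a=\rho^{2/q}$. So there are at most $2/q+1$ rounds, and we may lose a constant factor in each.

We first show that every visited scale $m$ and every scale $k\ge m$ satisfy
$$\Big(\frac mk\Big)^{1/p}\frac{e_m}{e_k}=\Big(\frac km\Big)^q\frac{\Lambda_m}{\Lambda_k}\le\rho.\tag{7}$$
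If $m\ge c$ or $k\le c$, then $(k/m)^q\le\rho$ and $\Lambda_m\le\Lambda_k$. Otherwise $m<c<k$. The algorithm visits $c$ before $m$, so $\Lambda_m<\Lambda_c/\rho\le\Lambda_k/\rho$. Together with $(k/m)^q\le\rho^2$, this proves (7).

We maintain two invariants: (6) holds at all scales $k\ge m$, and $\|\phi-\psi_m\|=O(\rho e_m)$. Both hold initially.

Consider a scale $k$ with $m'\le k\le m$, or any scale $k\le m$ if Step 2 stops. By the choice of $m'$ and the inequality $\Lambda_{2k}\le2\Lambda_k$, we have $\Lambda_m\le2\rho\Lambda_k$. Hence
$$\omega_\phi(1/k)\le(m/k)e_m+2\|\phi-\psi_m\|=O(\rho e_k).$$
If the algorithm stops, this finishes the proof. Otherwise (6) holds at all scales $k\ge m'$ before Step 3. By (5) and (7), it still holds there afterwards, and (4) restores the second invariant. ∎

To turn the layout into an order, cut $[0,1)$ into $n$ equal slots. The times that the points spend in the slots form a doubly stochastic matrix after multiplication by $n$. A random permutation with these marginals gives an order $\hat\phi$ with
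$$\mathbb E\|\phi-\hat\phi\|^p\le nJ_\phi(1/n)\le2\,\omega_\phi(1/n)^p.$$
A minimum-cost matching does at least as well. By (1), it satisfies $\omega_{\hat\phi}(1/k)\le5\,\omega_\phi(1/k)$ for all $k\le n$, which includes the window.

**Theorem 3.** For every fixed $p\in(1,\infty]$ and every window, there is an order with averaged ratio $O(R^{(p-1)/(2p)})$. It can be found with constant probability in polynomial time on a real RAM. In terms of the usual objectives, the ratio is $O(\sqrt R)$ for both $k$-BCenter and $k$-BMeans.

### 3.3 Orders for the Pointwise Ratio

Here the order must respect divisibility. We first prove bounds in terms of $n$ and then reduce $n$ to at most $K$. An *$r$-component* is a connected component of the graph joining the points of $P$ at distance at most $r$.

**Lemma 8.** For $p<\infty$, some order satisfies $\mathrm{cost}_k(\phi)\le32n\,\mathrm{opt}_k$ for all $k\ge1$.

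*Proof.* Fix a minimum spanning tree of $P$. For every integer $l$, we keep each $2^l$-component consecutive. Inside a $2^{l+1}$-component $C$, we arrange its $2^l$-components by their first visits in a depth-first traversal of the tree restricted to $C$. The gaps between these subcomponents have *level* $l$.

Let $\ell(C)$ be the length of the restricted tree. The distances between consecutive first-visited points sum to at most $2\ell(C)$. The diameters of the subcomponents sum to at most $\ell(C)$. So the level-$l$ gaps in $C$ have total length at most $4\ell(C)$.

Let $d_i$ and $l_i$ be the length and level of the gap after the $i$-th point, ignoring gaps of length zero. Summing a geometric series for each tree edge gives
$$\sum_id_i2^{-l_i}\le4\sum_l2^{-l}\sum_{e:\ \ell_e\le2^{l+1}}\ell_e\le16n.$$

The first $i$ points are at distance greater than $2^{l_i}$ from the others. Lemma 3 therefore gives $\langle ki/n\rangle/k\le(2^{1-l_i}\mathrm{opt}_k)^p$. Take the point at the middle of each block as its center. Gap $i$ separates mass $\langle ki/n\rangle/k$ from its center, so Minkowski's inequality gives
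$$\mathrm{cost}_k(\phi)\le\sum_id_i\big(\langle ki/n\rangle/k\big)^{1/p}\le32n\,\mathrm{opt}_k.\qquad∎$$

For $k$-BCenter we do better by cutting components at positions that all the relevant values of $k$ can tolerate.

**Lemma 9.** For $p=\infty$, some order satisfies $\mathrm{cost}_k(\phi)=O(\sqrt n)\,\mathrm{opt}_k$ for all $k\ge1$.

*Proof.* Put $\sigma=\sqrt n$. Let $g(r)$ be the greatest common divisor of the sizes of the $r$-components, and let $Q(r)=\int_0^rdt/g(t)$. Note that $g(r)$ divides $g(r')$ for $r\le r'$. Call $r$ *safe* if $g(r)Q(r)\le2\sigma r$. We need three facts.

(i) *If $2\,\mathrm{opt}_k\le r$, then $g(r)$ is an integer multiple of $n/k$, and every point has at least $n/k$ points within distance $r$.* This holds because every optimal cluster has diameter at most $r$, and so lies in one $r$-component.

(ii) *If the $r$-component of $x$ is not contained in the ball $B(x,L)$, then it has at least $L/Q(r)$ points in that ball.* Sort the component by distance from $x$, and suppose $N$ of its points lie in the ball. The first $N$ differences between consecutive distances are at most $r$ each, and their sum exceeds $L$. If the $i$-th difference exceeds $t$, the first $i$ points form a union of $t$-components, so $g(t)\mid i$. Thus at most $N/g(t)$ of these differences exceed $t$. Integrating gives $L\le NQ(r)$.

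(iii) *For $r>0$, the interval $[r,\sigma r]$ contains a safe value.* Otherwise $(\ln Q)'(t)<1/(2\sigma t)$ almost everywhere on it, so $Q(\sigma r)\le\sigma^{1/(2\sigma)}Q(r)\le2r$. But then $g(\sigma r)Q(\sigma r)\le2nr$, and $\sigma r$ is safe.

We increase $r$ in stages and maintain a partition of $P$ into ordered *pieces*. Each piece has $g(r)$ points, lies in one $r$-component, and has diameter at most $100\sigma r$. Later stages only concatenate pieces. So by (i), the blocks for $k$ lie inside pieces and are final once $2\,\mathrm{opt}_k\le r$.

Start with $r>0$ smaller than every positive distance. The pieces consist of coinciding points, so the blocks that are already final have cost zero.

In a stage, choose a safe $r'\in[100r,100\sigma r]$ and put $L=100\sigma r$. Then $r'\le L\le\sigma r'$. In each $r'$-component, choose a maximal set $S$ of points at pairwise distances greater than $4L$. Assign each piece to the point of $S$ nearest to it, and call the resulting groups *cells*. The cell of $s$ lies in $B(s,5L)$ and contains all points of the component in $B(s,L)$.

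The graph joining the points of $S$ at distance at most $9L$ is connected. So Sekanina's traversal lists $S$ with steps of length at most $27L$. Concatenate the cells in this order, keeping the pieces intact. If every cell has at least $N$ points, a stretch of $w$ points, where $w$ may be fractional, meets at most $w/N+2$ cells. Its diameter is therefore at most
$$27Lw/N+37L.\tag{8}$$
If $|S|=1$, its diameter is at most $10L$, which suffices for both bounds below.

Cut the list of each component into new pieces of $g(r')$ points. These are concatenations of old pieces. By (ii), (8), and safety, their diameters are at most
$$27g(r')Q(r')+37L\le91\sigma r'.$$
This preserves the invariant. If $r<2\,\mathrm{opt}_k\le r'$, then (i) allows $N=n/k$ in (8). The blocks for $k$ thus have diameter at most $64L=O(\sigma)\,\mathrm{opt}_k$.

Once $r$ exceeds twice the diameter of $P$, one piece remains and every $k$ has been handled. ∎

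Now let $k^*$ minimize $\mathrm{opt}_k$ among the divisors $k\le K$ of $n$. Take an optimal $k^*$-clustering without split points, and let $P^*$ consist of its $k^*$ centers. For every such divisor $k$, the optimum of $P^*$ is at most $\mathrm{opt}_k+\mathrm{opt}_{k^*}\le2\,\mathrm{opt}_k$. Order $P^*$ by Lemma 8 or Lemma 9, and replace each center by its cluster. This adds at most $\mathrm{opt}_{k^*}\le\mathrm{opt}_k$ to the cost.

**Theorem 4.** For every $K$, there is an order with pointwise ratio $O(\sqrt K)$ for $k$-BCenter, one with ratio $O(K)$ for $k$-BMedian, and one with ratio $O(K^2)$ for the usual $k$-BMeans objective.

## References

1. K. Aydin, M. Bateni, V. Mirrokni. Distributed balanced partitioning via linear embedding. *WSDM*, 2016.
2. M. T. Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615, 2025.
3. M. Charikar, S. Guha, É. Tardos, D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. Syst. Sci.* 65, 2002.
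4. S. Dasgupta, P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.* 70, 2005.
5. R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
6. H. Ding. Faster balanced clusterings in high dimension. arXiv:1809.00932, 2018.
7. H. Ding, L. Hu, L. Huang, J. Li. Capacitated center problems with two-sided bounds and outliers. *WADS*, 2017.
8. A. Goel, I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. *Theory of Computing* 8, 2012.
9. I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, G. Spencer. Improved lower bounds for the universal and a priori TSP. *APPROX*, 2010.
10. D. Goyal, R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242, 2021.
11. A. Gupta, M. T. Hajiaghayi, H. Räcke. Oblivious network design. *SODA*, 2006.
12. Z. He, A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78, 2016.
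13. L. K. Platzman, J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *J. ACM* 36, 1989.
14. C. G. Plaxton. Approximation algorithms for hierarchical location problems. *J. Comput. Syst. Sci.* 72, 2006.
15. M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno* 412, 1960.

## 4 Appendix

Three examples give the lower bounds in the table. The first two concern the pointwise ratio. Each needs only two or three nearly equal values of $k$, which is the reason for also studying the averaged ratio.

**Pointwise ratio for $k$-BMedian and $k$-BMeans.** Let $k=K-1$ and $n=K!$. Put $n/k$ points at each of the $k$ vertices of a regular simplex with unit edges. Since $\mathrm{opt}_k=0$, an order with finite ratio must keep each pile consecutive.

For $k+1$ blocks, block $i$ is then split between two piles in the proportions $(i-1)/k$ and $1-(i-1)/k$. Hence $\mathrm{cost}_{k+1}^p=\Omega(1)$. On the other hand, we can keep one cluster at each pile and collect the leftovers in a last cluster, so $\mathrm{opt}_{k+1}^p\le1/(k+1)$. The ratio is $\Omega(K)$ for both objectives.

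**Pointwise ratio for $k$-BCenter.** We may assume that $K\ge8$ is a multiple of $4$. Let $n=K!$ and $r=1/\sqrt K$. Take four groups of $n/4$ points in the plane. One is equally spaced on $[0,1]\times\{0\}$, and the others are piles at $(0,r)$, $(1/2,r)$, and $(1,r)$.

Clustering the groups separately shows that $\mathrm{opt}_K$ and $\mathrm{opt}_{K-4}$ are $O(1/K)$. Sorting by the first coordinate shows that $\mathrm{opt}_{K-1}=O(r)$.

If some block for $K$ or $K-4$ meets two groups, its radius is at least $r/2$, and the ratio is $\Omega(\sqrt K)$. Otherwise, since $\gcd(K,K-4)=4$, the order changes groups only at multiples of $1/4$. Each group then fills one quarter, and two of the three piles are adjacent. As $K-1$ is odd, one of its blocks meets both piles and has radius at least $1/4$. The ratio is again $\Omega(\sqrt K)$.

**Averaged ratio for $p>1$.** We may assume that $R$ is a large even integer. Let $M=\lceil R^{(p-1)/(2p)}\rceil\ge16$. Put $\lambda=\lceil R^p\rceil$ if $p<\infty$ and $\lambda=M$ if $p=\infty$. The window is $[\lambda,R\lambda]$.

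In $\mathbb R^{M+1}$, with orthonormal basis $v_0,\dots,v_M$, take the $M$ *strands*
$$\{yv_0+w(y)v_i:\ 0\le y\le\lambda\},\qquad i=1,\dots,M.$$
Here $w=1$ if $p<\infty$, and $w(y)=\min(y,1,\lambda-y)$ if $p=\infty$. Let $n=(2R\lambda)!$ and $\delta=M\lambda/n$. On each strand, place points at the heights $y=\delta/2,\,3\delta/2,\dots,\lambda-\delta/2$.

Sorting by height gives
$$\mathrm{opt}_j=O(1)\qquad\text{for all }j\ge\lambda.\tag{9}$$
Traversing the strands one after another in alternating directions gives
$$\mathrm{opt}_j=O(M/R)\qquad\text{for all }j\ge R\lambda/2.\tag{10}$$
For $p=\infty$, this traversal has no long jumps, because the strands meet at both ends. For $p<\infty$, at most $M$ blocks contain a jump, which has length $\sqrt2$. They add $O(M/j)=O((M/R)^p)$ to the $p$-th power of the cost.

Let $\phi$ be any order and let $h=2/(R\lambda)$. We claim that
$$\mathrm{cost}_\lambda(\phi)\ge M/32\qquad\text{or}\qquad\omega_\phi(h)\ge(4R)^{-1/p}.\tag{11}$$
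We use the fact that a ball of radius $M/8$ contains mass at most $1/(4\lambda)+1/n\le1/(2\lambda)$ from any one strand. This is half the mass of a block for $\lambda$.

Suppose first that $p<\infty$ and $\omega_\phi(h)^p<1/(4R)$. Let $\chi(t)$ be the index of the strand containing $\phi(t)$, and measure $\chi$ in the discrete metric with exponent $1$. Distinct strands are more than $1$ apart, so $\omega_\chi(h)\le\omega_\phi(h)^p$. By Lemma 2 and (1),
$$\mathrm{cost}_\lambda(\chi)\le2\,\omega_\chi(1/\lambda)\le R\,\omega_\chi(h)\le1/4.$$
Thus at most $1/4$ of the mass lies outside the most frequent strand of its block. Whatever the centers, at most $1/4+1/2$ of the mass lies within $M/8$ of its center. Hence $\mathrm{cost}_\lambda(\phi)\ge M/32$.

Suppose next that $p=\infty$ and $\mathrm{cost}_\lambda(\phi)<M/8$. Take a block containing a point whose height is within $\delta$ of $\lambda/2$. All heights in this block lie in $[1,\lambda-1]$, where distinct strands are at least $\sqrt2$ apart. One strand can supply at most half of the block, so $\phi$ changes strands inside it. Hence $\omega_\phi(h)\ge1$, and (11) is proved.

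In the first case of (11), inequality (9) gives an averaged ratio of $\Omega(M)$. In the second case, Lemma 2 gives some $j\in[R\lambda/2,R\lambda]$ with $\mathrm{cost}_j(\phi)=\Omega(R^{-1/p})$. By (10), the ratio is then $\Omega(R^{1-1/p}/M)$. Both quantities are $\Omega(R^{(p-1)/(2p)})$, so Theorem 3 is tight.
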